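# Intermittent Boundary Control of the Kuramoto–Sivashinsky Equation: A Sharp Capacity Condition on the Schedule

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how sparse in time one Dirichlet input can be if it is to stabilize the unstable nonlinear Kuramoto–Sivashinsky equation with otherwise clamped boundary conditions. The input may act only on a prescribed schedule of time intervals, and the state is evaluated in $L^2$ outside a small fixed neighborhood of the actuator. The decisive quantity is the Riesz capacity of the schedule for the kernel $|t|^{-1/2}$. First, we show that some initial states whose size is comparable to this capacity grow to a fixed size under every input, however large. Second, outside a discrete set of parameters, we construct a memoryless feedback that attains this bound, up to constants, for periodic schedules of bounded period. For those parameters, local exponential stabilization, uniform in the initial time, is possible if and only if the schedule has uniformly positive capacity on intervals of some fixed length. For windows of length $\tau$ and bounded period $T$, the optimal radius is of order $\min\{1,\sqrt\tau/T\}$. The linearized equation has no such restriction.

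## 1. Introduction

In networked control of partial differential equations, a sensor often reaches the controller only during certain time windows. A common response is to switch the input off while the data are missing and to raise the gain when they return. It is then important to know whether a higher gain can always make up for a shorter window.

For linear parabolic equations, very thin sets of times suffice. Any set of positive measure gives null controllability of heat equations [1], and impulses give rapid stabilization [2]. In the theory of persistently excited systems [3], the standard hypothesis is a lower bound on the total action in each interval of fixed length.

For the Kuramoto–Sivashinsky (KS) equation, global boundary stabilization with small anti-diffusion is obtained in [4]. The linear equation with one Dirichlet input is null controllable outside a discrete set of parameters [5]. The unstable nonlinear equation is locally stabilized in [6, 7, 8] by inputs that act at all times.

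Intermittent sensing is studied by Maghenem, Prieur, and Witrant [9], with an adaptive extension in [10]. There, two subdomains are measured in turn, for durations $\bar T_1$ and $\bar T_2$. In each design, some subdomain has a single Dirichlet input, which vanishes when that subdomain is not measured. The stability conditions of [9] can be met for arbitrary $\bar T_1,\bar T_2$ by raising the gains.

In this paper, we find the limit of this architecture. We assume that the origin is unstable and evaluate the state outside a small fixed neighborhood of the actuator.

- Convection saturates the actuator. The radius of the ball of initial states that can be kept small is at most a constant times the capacity of the schedule (Theorem 1).
- For noncritical parameters, a matching feedback exists (Theorem 2). This gives a necessary and sufficient condition on the schedule for uniform local stabilization (Corollary 1).
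- For these parameters and bounded periods, a radius of order one on the first subdomain is obtained exactly when $\bar T_1\gtrsim(\bar T_1+\bar T_2)^2$ (Corollary 2). We also find the optimal order of the local overshoot in the full $L^2$ norm (Proposition 1).

The closest obstructions that we know are the quadratic drifts in negative Sobolev norms of [11, 12, 13]. They concern small times and directions lost by the linearization. For the Burgers equation, [14] excludes global null controllability in small time. Here the linearization may be controllable, and neither the time nor the input size is limited. We know of no earlier stabilizability criterion in terms of a capacity of the control times.

Our tools have classical sources. Capacitary test functions come from the theory of removable singularities [15, 16], Lemma 4 is an instance of the method of [17], and the gain is a Gramian gain as in [18].

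Section 2 states the problem and Section 3 collects the tools. Sections 4 and 5 contain the two main results. The lemmas are proved in the Appendix.

**Notation.** We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(0,\ell)$, and $\|v\|_d:=\|v\|_{L^2(d,\ell)}$. For a nonnegative measure or function $\nu$ on $\mathbb R$, we let
$$P_\alpha\nu(t):=\int|t-s|^{-\alpha}\,d\nu(s).$$
Positive constants $c,C$ may change from line to line. They never depend on the schedule or the solution. We write $a\asymp b$ if $cb\le a\le Cb$.

## 2. Problem Formulation

Let $\lambda\ell^2>4\pi^2$ and consider
$$
\Sigma:\quad\begin{cases}u_t+uu_x+\lambda u_{xx}+u_{xxxx}=0,\qquad x\in(0,\ell),\\ u(0,t)=g(t),\qquad u_x(0,t)=u(\ell,t)=u_x(\ell,t)=0.\end{cases}
$$

### 2.1 Intermittent Schedules

A *schedule* is a locally finite union $E\subset[0,\infty)$ of compact intervals. The input $g$ must vanish outside $E$. The basic example is
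$$E_{\tau,T}:=\bigcup_{k\ge0}[kT,kT+\tau],\qquad 0<\tau\le T.$$

**Remark 1.** In [9], the state is $w$ on $[0,Y]$ and $v$ on $[Y,L]$. Under the first controller there, $w$ solves $\Sigma$ with $\tau=\bar T_1$, and $-v(L-\cdot)$ solves it with $\tau=\bar T_2$. Under the second controller, $v(Y+\cdot)$ solves it with $\tau=\bar T_2$. In each case the schedule is $E_{\tau,T}$ with $T=\bar T_1+\bar T_2$, up to a time shift.

The capacity of a compact set $F\subset\mathbb R$ is
$$\operatorname{Cap}F:=\sup\{\mu(F):\ \mu\ge0\text{ is supported in }F,\ P_{1/2}\mu\le1\text{ on }\mathbb R\}.$$
It is monotone, subadditive, and translation invariant, and $\operatorname{Cap}[0,\tau]=\sqrt\tau\operatorname{Cap}[0,1]$. We set
$$\overline c(E):=\sup_{t\ge0}\operatorname{Cap}(E\cap[t,t+1]),\qquad \underline c_H(E):=\inf_{t\ge0}\operatorname{Cap}(E\cap[t,t+H]).$$

**Definition 1.** A schedule is *thick* if $\underline c_H(E)>0$ for some $H>0$.

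### 2.2 Boundary Control

Let $A:=-\partial_x^4-\lambda\partial_x^2$ on $D(A):=H^4\cap H_0^2$. This operator is self-adjoint, with eigenvalues $\sigma:=\sigma_1\ge\sigma_2\ge\cdots\to-\infty$ and an orthonormal basis of eigenfunctions $\phi_j$.

**Definition 2.** A solution of $\Sigma$ on a time interval is a continuous $L^2$-valued function $u$, with an input $g\in L^\infty_{\rm loc}$ vanishing outside $E$, such that
$$\frac d{dt}\langle u,\psi\rangle=\langle u,\psi_t+A\psi\rangle+\tfrac12\langle u^2,\psi_x\rangle-g\,\psi_{xxx}(0,t)\tag{1}$$
in the sense of distributions, for every $C^1$ function $\psi$ of time with values in $D(A)$.

Classical solutions satisfy (1) by integration by parts. No bound on $g$ is prescribed. Only the positive results use the next assumption, which excludes the critical parameters of [5].

**Assumption 1.** The number $\lambda\ell^2/\pi^2$ is not of the form $j^2+k^2$ with integers $0\le j<k$ of the same parity.

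## 3. General Approach

**Lemma 1.** We have $\sigma>0$, and $\sigma$ has a unit eigenfunction $\phi$ with $\phi''(0)>0$. Under Assumption 1, each eigenvalue $\sigma_j\ge0$ is simple and satisfies $\phi_j'''(0)\ne0$.

We fix this $\phi$ and let $b:=\phi'''(0)$. Since $\phi'$ is comparable to $x$ near the actuator, the effect of convection on $\langle u,\phi\rangle$ is measured by
$$y(t):=\|\sqrt x\,u(t)\|.$$

**Remark 2.** The following heuristic explains the exponent. An input of integral $I$ on a window of length $\tau$ creates a layer of height $I/\tau$ and width $\tau^{1/4}$. It changes $\langle u,\phi\rangle$ by about $-bI+cI^2/\sqrt\tau$. This is at least $-C\sqrt\tau$, whatever $I$ is.

Let $S(t):=e^{tA}$. Define $K(t)\in L^2$ and $N(t):L^1\to L^2$ by
$$\langle K(t),\psi\rangle=-(S(t)\psi)'''(0),\qquad\langle N(t)v,\psi\rangle=\tfrac12\int_0^\ell v\,(S(t)\psi)'\,dx.$$

**Lemma 2.** Fix $T_0>0$ and $0<d<d'<\ell$. For $0<t\le T_0$,
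$$\|K(t)\|\le Ct^{-7/8},\qquad\|\sqrt xK(t)\|\le Ct^{-3/4},\qquad\|N(t)v\|\le Ct^{-5/8}\int_0^\ell x|v|\,dx.\tag{2}$$
Moreover, $\|K(t)\|_d\to0$ as $t\to0$, and
$$\|K(t)\|_d+\|K_t(t)\|_d\le Ce^{\sigma t}\qquad\forall t>0.\tag{3}$$
For solutions starting at time $0$, identity (1) is equivalent to
$$u(t)=S(t)u(0)+\int_0^t\big[K(t-s)g(s)+N(t-s)u(s)^2\big]ds.\tag{4}$$
For $t\le T_0$, these solutions satisfy
$$\|u(t)\|_{d'}\le C\|u(0)\|+C\int_0^t\big[(t-s)^{-3/4}\|u(s)\|_d+(t-s)^{-3/8}\|u(s)\|_d^2\big]ds.\tag{5}$$

The next lemma is the key to the obstruction. It lets us remove the input from (1) at a cost proportional to the capacity.

**Lemma 3.** For each $\epsilon_0>0$ there is $C$ with the following property. If $\theta>0$ and $\overline c(E)\le\theta$, there is a smooth function $\Psi$ on $[0,\ell]\times[0,\infty)$ such that
$$\Psi(\cdot,t)\in D(A),\qquad|\Psi_x|\le\epsilon_0x,\qquad\Psi_{xxx}(0,t)=1\ \text{ for }t\in E.$$
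Furthermore, for all $t\ge0$,
$$\int_t^{t+1}\mathcal E(s)\,ds\le C\theta,\qquad\text{where}\quad\mathcal E:=\int_0^\ell\frac{\Psi^2+\Psi_t^2+(A\Psi)^2}{x}\,dx.\tag{6}$$

The construction rests on the following inequalities.

**Lemma 4.** Let $\nu\ge0$ be a bounded function with compact support and $P_{1/2}\nu\le\delta$. Then $G:=P_{3/4}\nu$ satisfies
$$P_{3/4}G\le C\delta,\qquad\int G^2\le C\delta\int\nu,\qquad P_{3/4}(G^2)\le C\delta G,\qquad P_{1/2}(G^2)\le C\delta^2.$$

## 4. Main Result 1: An Obstruction for Every Input

**Theorem 1.** Let $d\in(0,\ell)$ be small enough that $\phi'>0$ on $(0,d]$. There exist $\varepsilon,\rho,C_0>0$, depending only on $(\lambda,\ell,d)$, such that the following holds for every schedule $E$ and every $t_0\ge0$. Assume that
$$r:=\|u_0\|>0,\qquad\langle u_0,\phi\rangle\ge r/2,\qquad\overline c(E)\le\varepsilon r,$$
and let $t^*(r):=\sigma^{-1}\log^+(1/r)+C_0$. Then every solution on $[t_0,t_0+t^*(r)]$ with $u(t_0)=u_0$ satisfies $\|u(t)\|_d>\rho$ at some time in this interval.

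Thus no input can postpone the escape by more than a bounded time beyond that predicted by the uncontrolled linear growth.

*Proof.* After a time shift, $t_0=0$. Let $\beta(t):=\|u(t)\|_d$ and suppose that $\beta\le\rho$ on $[0,t^*(r)]$. The constants below do not depend on $\varepsilon,\rho\in(0,1]$ or on $C_0$, which are chosen last.

*Step 1: Removing the input.* Fix $m\in(0,1/4]$ with $\phi'\ge8mx$ on $[0,d]$. Apply Lemma 3 with $\theta=\varepsilon r$ and with $\epsilon_0$ so small that $|b\Psi_x|\le4mx$ and $\|b\Psi\|\le1/4$. Let
$$\Phi:=\phi-b\Psi,\qquad a:=\langle u,\Phi\rangle.$$
Then $a(0)\ge r/4$, and $|a|\le Cy$ because $|\Phi|\le Cx^2$. Since $\Phi_{xxx}(0,t)=0$ on $E$, identity (1) gives
$$\dot a=\sigma a-b\langle u,\Psi_t+A\Psi-\sigma\Psi\rangle+\tfrac12\langle u^2,\Phi_x\rangle.$$
The middle term is bounded in absolute value by $Cy\sqrt{\mathcal E}\le my^2+C\mathcal E$. The last term is at least $2my^2-C\beta^2$, because $\Phi_x\ge4mx$ on $[0,d]$ and $\Phi_x$ is bounded. Hence
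$$\dot a\ge\sigma a+my^2-C_1(\mathcal E+\beta^2).\tag{7}$$

*Step 2: Estimating the state away from the actuator.* Testing (1) with $\Psi$ gives $g=h-\dot p$, where
$$p:=\langle u,\Psi\rangle,\qquad h:=\langle u,\Psi_t+A\Psi\rangle+\tfrac12\langle u^2,\Psi_x\rangle.$$
We have $|p|+|h|\le C(\mathcal E+y^2)$ and $|p(0)|\le Cr$. By Lemma 2, we may integrate by parts in $L^2(d,\ell)$ to obtain
$$\int_0^tK(t-s)g(s)\,ds=K(t)p(0)+\int_0^t\big[K(t-s)h(s)-K_t(t-s)p(s)\big]ds.$$
By (6), $\int_0^\infty e^{-\sigma s}\mathcal E\,ds\le C\varepsilon r$. For $t\ge1$ we also have $N(t)=S(t-1)N(1)$. Therefore (2)–(4) give $\beta\le C(X+\Gamma)$, where
$$X(t):=e^{\sigma t}\Big(r+\int_0^te^{-\sigma s}y^2\,ds\Big),\qquad\Gamma(t):=\int_{(t-1)^+}^t(t-s)^{-5/8}y^2\,ds.$$
It follows that $\beta^2\le C\beta X+C\rho\Gamma$, so that $\beta^2\le CX^2+C\rho\Gamma$.

For $s\le t$ we have $X(s)\le e^{-\sigma(t-s)}X(t)$. Using this for the first term and Fubini's theorem for the second, we get
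$$\int_0^te^{\sigma(t-s)}\beta(s)^2\,ds\le CX(t)^2+C\rho X(t).$$
Integrating (7) now yields
$$a(t)\ge X(t)\big[m-C_2\big(\varepsilon+\rho+X(t)\big)\big].\tag{8}$$

*Step 3: Growth to a fixed size.* Let $X_0:=\min\{1,m/(6C_2)\}$ and require $\varepsilon,\rho\le X_0$. If $r\ge X_0$, let $t_1:=0$. Otherwise, let $t_1\le\sigma^{-1}\log(1/r)$ be the time at which $X=X_0$. By (8) and $a(0)\ge r/4$, in both cases
$$a(t_1)\ge\tfrac m2\max\{r,X_0\}.$$

*Step 4: Contradiction.* Define
$$\alpha(t):=a(t)-C_1\int_t^\infty e^{\sigma(t-s)}\big(\mathcal E(s)+\rho^2\big)ds.$$
By (6), $0\le a-\alpha\le C(\varepsilon r+\rho^2)$. We fix $\varepsilon$ and $\rho$ so small that $\alpha(t_1)\ge mX_0/4$.

By (7), $\dot\alpha\ge\sigma\alpha+my^2$. Thus $\alpha$ stays positive after $t_1$. Since $\alpha\le a\le Cy$, it satisfies $\dot\alpha\ge c_1\alpha^2$ there, for some $c_1>0$. Such a function cannot remain finite for a time $4/(c_1mX_0)$. Taking $C_0$ larger than this number gives a contradiction. $\blacksquare$

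**Remark 3.** When the gain is large enough, the Lyapunov inequalities for the first controller of [9] imply $\|w(t)\|\le\|w(0)\|$ for all $t\ge0$. No global solution starting from the data of Theorem 1 with $r\le\rho$ has this property. Such data exist when $\bar T_1$ is small and $\bar T_2$ is fixed. Those inequalities are therefore conditional on the existence of closed-loop solutions, which is not established in [9].

**Remark 4.** Theorem 1 does not exclude a return to the origin after the excursion. It concerns the times of actuation, so a controller that keeps acting while its sensor is off has a larger schedule $E$.

## 5. Main Result 2: A Feedback That Attains the Bound

Assumption 1 holds throughout this section. We fix $H>0$ and let $J_k:=[kH,(k+1)H]$. Constants may now depend on $H$.

### 5.1 Control Design

A *weight* is a locally bounded measurable function $f\ge0$ that vanishes outside $E$ and has integral $1$ on every $J_k$, $k\ge0$. We set
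$$\theta_f:=\Big(\sup_k\|P_{1/2}(f1_{J_k})\|_\infty\Big)^{-1}\le\sqrt H,\qquad\kappa_f:=\sup_k\|P_{7/8}(f1_{J_k})\|_\infty\ge H^{-7/8}.$$

**Lemma 5.**

(i) If $\underline c_H(E)>0$, there is a weight with $\theta_f\ge\underline c_H(E)/2$.

(ii) If $E=E_{\tau,T}$ with $T\le H$, there is a weight with
$$\theta_f\ge c\min\{1,\sqrt\tau/T\},\qquad\kappa_f\le C\max\{1,T\tau^{-7/8}\}.$$

Let $\sigma_1,\dots,\sigma_n$ be the nonnegative eigenvalues, and define
$$\gamma:=-\tfrac12\sigma_{n+1},\quad\Lambda:=\operatorname{diag}(\sigma_1,\dots,\sigma_n),\quad B:=(\phi_j'''(0))_{j\le n},\quad z:=(\langle u,\phi_j\rangle)_{j\le n}.$$
Given a weight $f$, we take
$$g(t)=f(t)B^\top Q(t)^{-1}z(t),\qquad Q(t):=\int_t^\infty f(s)\,e^{-(\Lambda+\gamma)(s-t)}BB^\top e^{-(\Lambda+\gamma)(s-t)}ds.\tag{9}$$
This law is linear and memoryless. It reads the state and acts only at times in $E$.

**Lemma 6.** For every weight and every $t\ge0$, $cI\le Q(t)\le CI$.

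### 5.2 Stability Analysis

**Theorem 2.** Let Assumption 1 hold and let $d\in(0,\ell)$. There exist $\varepsilon',\omega,C>0$, depending only on $(\lambda,\ell,d,H)$, with the following property. For every weight $f$, every $t_0\ge0$, and every $u_0$ with $\|u_0\|\le\varepsilon'\theta_f$, system $\Sigma$ under (9) has a unique solution on $[t_0,\infty)$ with $u(t_0)=u_0$. It satisfies
$$\|u(t)\|_d+\int_t^{t+1}\|u(s)\|\,ds\le Ce^{-\omega(t-t_0)}\|u_0\|.\tag{10}$$
If $\kappa_f<\infty$, it also satisfies
$$\|u(t)\|\le C\kappa_f\,e^{-\omega(t-t_0)}\|u_0\|.\tag{11}$$
For the linearized equation, (10) holds for every weight and every $u_0$.

We first draw the consequences. Fix $d$ and $\rho$ as in Theorem 1.

**Definition 3.** The *radius* $\mathcal R(E)$ is the supremum of all $r\ge0$ with the following property: for every $t_0\ge0$ and $\|u_0\|\le r$, some solution on $[t_0,\infty)$ with $u(t_0)=u_0$ satisfies $\|u(t)\|_d\le\rho$ for all $t\ge t_0$.

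Theorems 1 and 2, with Lemma 5(i), give for every schedule
$$c\,\underline c_H(E)\le\mathcal R(E)\le C\,\overline c(E).\tag{12}$$
If $E$ is periodic with period at most $H$, and has any finite number of windows per period, the two sides are comparable by subadditivity.

**Corollary 1.** Under Assumption 1, the following are equivalent.

(a) The schedule $E$ is thick.

(b) For some linear memoryless feedback vanishing outside $E$, all solutions starting in some ball around $0$ are global and satisfy an estimate of the form (10). The ball and the constants are independent of $t_0$.

(c) $\mathcal R(E)>0$.

*Proof.* Lemma 5(i) and Theorem 2 show that (a) implies (b), which clearly implies (c). Suppose that $E$ is not thick, and let $r>0$. There is $t_0$ such that $E':=E\cap[t_0,t_0+t^*(r)]$ has capacity at most $\varepsilon r$. Theorem 1, applied to $E'$ and $u_0=r\phi$, gives $\mathcal R(E)\le r$. Hence $\mathcal R(E)=0$. $\blacksquare$

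**Corollary 2.** Under Assumption 1, for $0<\tau\le T\le H$,
$$\mathcal R(E_{\tau,T})\asymp\min\{1,\sqrt\tau/T\}.$$

*Proof.* A unit interval meets at most $2+1/T$ windows, so $\overline c(E_{\tau,T})\le C\min\{1,\sqrt\tau/T\}$. The upper bound follows from (12), and the lower bound from Lemma 5(ii) and Theorem 2. $\blacksquare$

**Example 1.** Let $p>1$. On each interval $[k,k+1]$, use windows of length $2^{-pk}$ with period $2^{-k}$. The total time of sensing and actuation on $[0,\infty)$ is finite, and the gaps tend to zero. By subadditivity and Lemma 5(ii),
$$\operatorname{Cap}(E\cap[k,k+1])\asymp\min\{1,2^{k(1-p/2)}\}.$$
Hence property (b) holds if and only if $p\le2$. For the linearized equation, it holds for every $p$.

The full $L^2$ norm also sees the layer at the actuator, and this produces a second exponent.

**Proposition 1.** Let $E=E_{\tau,T}$ with $T\le H$. Suppose that, for all small $r>0$, some global solution with $u(0)=r\phi$ satisfies $\sup_t\|u(t)\|\le\kappa r$. Then
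$$\kappa\ge c\max\{1,T\tau^{-7/8}\}.$$
Under Assumption 1, the feedback (9) attains this order for all small initial states.

*Proof.* Clearly $\kappa\ge1$. Fix a smooth cutoff $\chi$ equal to $1$ near $0$ and to $0$ on $[1/2,\infty)$. Let $\psi(x):=x^3\chi(x/x_1)/6$ with $x_1:=\ell(\tau/H)^{1/4}$. Then
$$\psi'''(0)=1,\qquad\|\psi\|\le C\tau^{7/8},\qquad\|A\psi\|\le C\tau^{-1/8},\qquad|\psi'|\le C.$$
By (1), the integral of $g$ over any subinterval of a window is at most $C(\tau^{7/8}\kappa r+\kappa^2r^2)$ in absolute value. We now test (1) with $e^{-\sigma t}\phi$ and apply the second mean value theorem on each window. This gives
$$r=\int_0^\infty e^{-\sigma t}\big(bg-\tfrac12\langle u^2,\phi'\rangle\big)dt\le\frac CT\big(\tau^{7/8}\kappa r+\kappa^2r^2\big).$$
Divide by $r$ and let $r\to0$. The last claim follows from (11) and Lemma 5(ii). $\blacksquare$

**Remark 5.** Fast switching therefore has three regimes.

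- If $\tau\gtrsim T^{8/7}$, the radius and the local $L^2$ overshoot are both of order one.
- If $T^2\lesssim\tau\ll T^{8/7}$, the overshoot diverges, but only near the actuator. The radius is still of order one.
- If $\tau\ll T^2$, the radius tends to zero.

### 5.3 Proof of Theorem 2

Shift time, together with $f$ and the blocks $J_k$, so that $t_0=0$. The kernels in (4) are locally integrable and the gain in (9) is locally bounded. The contraction principle therefore gives a unique maximal solution, which continues as long as $\|u\|$ stays bounded. We may assume that $r:=\|u_0\|>0$. Let $\Delta(t):=\int_0^ty^2\,ds$.

*Step 1: Decay up to the error $\Delta$.* By (1), $\dot z=\Lambda z-Bg+F$ with $|F|\le Cy^2$. Moreover,
$$\dot Q=-fBB^\top+(\Lambda+\gamma)Q+Q(\Lambda+\gamma).$$
Hence $V:=z^\top Q^{-1}z$ satisfies
$$\dot V=-2\gamma V-f\,(B^\top Q^{-1}z)^2+2z^\top Q^{-1}F\le-2\gamma V+C\sqrt V\,y^2.$$
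By Lemma 6,
$$|z(t)|\le C\big(e^{-\gamma t}r+\Delta(t)\big),\qquad|g|\le Cf|z|.\tag{13}$$
On the remaining modes, $S(t)$ has norm $e^{-2\gamma t}$. Thus (2), (4), and the semigroup property give
$$\|u(t)\|\le Ce^{-\gamma t}r+C\Delta(t)+C\int_0^te^{-\gamma(t-s)}\big[(t-s)^{-7/8}|g|+(t-s)^{-5/8}y^2\big]ds.\tag{14}$$
We integrate (14), using (13) and the fact that $f$ has mass one on each block. For $t\ge1$, we obtain
$$\int_{t-1}^t\|u(s)\|\,ds\le C_3\big[(1+t)e^{-\gamma t}r+\Delta(t)\big].\tag{15}$$
Fix $T_0\ge2$ with $C_3(1+T_0)e^{-\gamma T_0}\le1/4$.

*Step 2: Bounding the convection on $[0,T_0]$.* Define
$$\delta:=r/\theta_f\le\varepsilon'\le1,\qquad\nu:=r(1+f)1_{[0,T_0]},\qquad G:=P_{3/4}\nu.$$
Then $\int\nu\le Cr$ and $P_{1/2}\nu\le C\delta$. The function $G$ is continuous, and $G\ge cr$ on $[0,T_0]$.

For $t\le T_0$ in the existence interval, let $M(t):=\max_{[0,t]}y/G$. Lemma 4 gives $\Delta\le C\delta M^2r$. Then (13) gives $|g|\le C(1+\delta M^2)\nu$. By (2), (4), and Lemma 4,
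$$y(t)\le Cr+C\int_0^t(t-s)^{-3/4}\big(|g|+y^2\big)ds\le C_4\big(1+\delta M(t)^2\big)G(t).$$
Thus $M\le C_4(1+\delta M^2)$, and we may assume that $M(0)\le C_4$. If $4C_4^2\varepsilon'<1$, the continuous function $M$ cannot reach $2C_4$. Consequently,
$$y\le CG,\qquad|g|\le C\nu,\qquad\Delta\le C\delta r.\tag{16}$$
By (14) and Lemma 4,
$$\|u\|\le Cr+CP_{7/8}\nu+C\delta G\le CP_{7/8}\nu.$$
The right side is bounded, so the solution exists on $[0,T_0]$, and $\|u\|\le C\kappa_fr$ there.

By (15) and (16), $\int_0^{T_0}\|u\|\le Cr$. After decreasing $\varepsilon'$, they also give $\int_{T_0-1}^{T_0}\|u\|\le r/2$. Hence $\|u(t_1)\|\le r/2$ for some $t_1\in[T_0-1,T_0]$.

*Step 3: The estimate away from the actuator.* For $0\le j\le5$, let $\beta_j:=\|u\|_{(j+1)d/6}$. We have $\beta_0\le Cy\le CG$. By (5) and Lemma 4, on $[0,T_0]$,
$$\beta_1\le Cr+CP_{3/4}G+CP_{1/2}(G^2)\le C.$$
Thus $\beta_j^2\le C\beta_j$ for $j\ge1$, and (5) becomes
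$$\beta_{j+1}(t)\le Cr+C\int_0^t(t-s)^{-3/4}\beta_j(s)\,ds,\qquad1\le j\le4.\tag{17}$$
The fourfold convolution of $t^{-3/4}$ on $(0,\infty)$ is constant. Therefore
$$\|u(t)\|_d=\beta_5(t)\le Cr+C\int_0^{T_0}G\,ds\le Cr.$$

*Step 4: Iteration.* All constants are independent of the initial time. Restarting at $t_1$, we obtain times $t_{i+1}\in[t_i+T_0-1,t_i+T_0]$ with $\|u(t_i)\|\le2^{-i}r$. This proves (10) and (11) with $\omega=(\log2)/T_0$.

For the linearized equation, all terms involving $y^2$ or $\Delta$ are absent. The bounds $|g|\le C\nu$, $y\le CG$, and (17) then hold without any condition on $r$ or $\theta_f$, and (10) follows in the same way. $\blacksquare$

## 6. Conclusion and Future Work

For the unstable KS equation with one intermittent Dirichlet input, a higher gain cannot replace capacity of the schedule. For noncritical parameters, thickness characterizes uniform local stabilization away from the actuator, and the optimal radius for bounded periods is of order $\min\{1,\sqrt\tau/T\}$. We have not determined whether the solutions of Theorem 1 can always be brought back after their excursion. It would also be useful to know how the criterion changes when both ends of a subdomain act on the same schedule.

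## Appendix

### A.1 Intermediate Results

We use three classical facts; see [19, Chapters I and II].

**(F1)** (Frostman's theorem.) A finite union $F$ of compact intervals supports a measure $\mu\ge0$ of mass $\operatorname{Cap}F$ such that $P_{1/2}\mu\le1$ on $\mathbb R$ and $P_{1/2}\mu=1$ almost everywhere on $F$.

**(F2)** (Riesz composition.) $P_{3/4}P_{3/4}$ is a positive constant times $P_{1/2}$.

**(F3)** Let $[U]^2:=\iint|U(t)-U(s)|^2|t-s|^{-3/2}\,dt\,ds$. By Plancherel's theorem, this is a constant times $\int|\xi|^{1/2}|\hat U|^2d\xi$. The Fourier transform of $|t|^{-1/2}$ is a constant times $|\xi|^{-1/2}$. Hence $[P_{1/2}\mu]^2=C\int P_{1/2}\mu\,d\mu$ whenever $\mu$ has a smooth density with compact support.

### A.2 Proof of Lemma 1

For $\psi=1-\cos(2\pi x/\ell)$, we have $\langle A\psi,\psi\rangle=(\lambda-4\pi^2/\ell^2)\|\psi'\|^2>0$. Thus $\sigma>0$.

Choose an eigenfunction $\psi$ for $\sigma$ that is even or odd about $\ell/2$. If $\psi''(0)\ne0$, a multiple of $\psi$ is the required $\phi$. Otherwise $\psi''(\ell)=0$ as well, so $\psi'\in D(A)$ is also an eigenfunction for $\sigma$. Its second derivative at $0$ is $\psi'''(0)$, which is nonzero by uniqueness for ordinary differential equations.

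Next, for nonzero $\psi\in D(A)$,
$$\langle A\psi,\psi\rangle=\tfrac{\lambda^2}4\|\psi\|^2-\|\psi''+\tfrac\lambda2\psi\|^2<\tfrac{\lambda^2}4\|\psi\|^2.$$
Each nonnegative eigenvalue therefore equals $k_1^2k_2^2$, where $0\le k_1<k_2$ and $k_1^2+k_2^2=\lambda$. An associated eigenfunction with $\psi'''(0)=0$ is a multiple of $\cos k_1x-\cos k_2x$. The conditions at $\ell$ read
$$\cos k_1\ell=\cos k_2\ell,\qquad k_1\sin k_1\ell=k_2\sin k_2\ell.$$
By the first equality the sines have the same modulus, and by the second they vanish. Thus $k_1\ell/\pi$ and $k_2\ell/\pi$ are integers of the same parity, contrary to Assumption 1. Finally, a multiple eigenvalue would have an eigenfunction with $\psi'''(0)=0$. $\blacksquare$

### A.3 Proof of Lemma 2

The spectral theorem, interpolation, and Agmon's inequality give, for $0<t\le T_0$ and $0\le j\le3$,
$$\|\partial_x^jS(t)\psi\|\le Ct^{-j/4}\|\psi\|,\qquad\|\partial_x^jS(t)\psi\|_\infty\le Ct^{-(2j+1)/8}\|\psi\|.\tag{18}$$
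Since $|\psi'(x)|\le x\|\psi''\|_\infty$ on $D(A)$, the first and third bounds in (2) follow by duality. Expanding in the basis $(\phi_j)$ then shows that (1) and (4) are equivalent.

For $|\arg s|\le3\pi/4$ and $|s|\ge s_0$, with $s_0>\sigma$ large, consider
$$W''''+\lambda W''+sW=0,\qquad W(0)=1,\quad W'(0)=W(\ell)=W'(\ell)=0.$$
After division by $|s|^{1/4}$, the characteristic roots $\pm\mu_1,\pm\mu_2$ are close to the fourth roots of $-s/|s|$. Hence we can label them so that $\operatorname{Re}\mu_j\ge c|s|^{1/4}$ and $|\mu_1-\mu_2|\ge c|s|^{1/4}$.

Write $W$ in the basis $e^{-\mu_jx}$, $e^{-\mu_j(\ell-x)}$, and divide the two derivative conditions by $|s|^{1/4}$. Up to an error $O(e^{-c|s|^{1/4}\ell})$, the resulting matrix is block diagonal with uniformly invertible blocks. The first two coefficients are thus $O(1)$, and the last two are $O(e^{-c|s|^{1/4}\ell})$. Consequently,
$$|W(s,x)|\le Ce^{-c|s|^{1/4}x}.$$

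Integration by parts gives $\langle W(s),\phi_j\rangle=-\phi_j'''(0)/(s-\sigma_j)$. For $t\le1$, it follows that
$$K(t)=\frac1{2\pi i}\int e^{st}W(s)\,ds,$$
where the contour consists of the arc $|s|=s_0/t$, $|\arg s|\le3\pi/4$, and the two radial rays leaving its ends. Therefore
$$|K(t,x)|+t|K_t(t,x)|\le Ct^{-1}e^{-cx/t^{1/4}},\qquad0<t\le1.$$
Together with $K(t)=S(t-1)K(1)$ for $t\ge1$, this proves the remaining claims on $K$.

To prove (5), let $\chi$ be smooth, equal to $0$ on $[0,d]$ and to $1$ on $[d',\ell]$. Test (1) with $\psi(s)=\chi S(t-s)\psi_0$, where $\psi_0$ is a finite combination of eigenfunctions with unit norm. The input term vanishes. The commutator $[A,\chi]$ has order three, so (18) gives
$$\|\psi_s+A\psi\|\le C(t-s)^{-3/4},\qquad\|\psi_x\|_\infty\le C(t-s)^{-3/8}.$$
Both functions vanish on $[0,d]$. Taking the supremum over $\psi_0$ gives (5). $\blacksquare$

### A.4 Proof of Lemma 3

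We first construct a function of time equal to $1$ on $E$. For each integer $k\ge0$, slightly enlarge the intervals of $E\cap[k-1,k+1]$. By subadditivity, we can keep the capacity below $3\theta$. Take the measure given by (F1) for the enlarged set, and mollify it at a sufficiently small scale. Its potential $U_k$ is smooth, takes values in $[0,1]$, and equals $1$ on $E\cap[k-1,k+1]$. By (F3) and Fubini's theorem,
$$[U_k]^2\le C\theta,\qquad\int_{k-1}^{k+1}U_k^2\le\int_{k-1}^{k+1}U_k\le C\theta.$$

Let $(\chi_k)_{k\in\mathbb Z}$ be a smooth partition of unity by translates of one nonnegative function, with $\chi_k$ supported in $[k-1,k+1]$. Set $\zeta_k:=\chi_kU_k$. We have
$$|\zeta_k(t)-\zeta_k(s)|\le|U_k(t)-U_k(s)|+U_k(t)|\chi_k(t)-\chi_k(s)|.$$
By symmetry, it is enough to integrate over $t\in[k-1,k+1]$ when estimating $[\zeta_k]$. Hence
$$\|\zeta_k\|_{L^2(\mathbb R)}^2+[\zeta_k]^2\le C\theta.\tag{19}$$
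The sum $\zeta:=\sum_{k\ge0}\zeta_k$ is smooth, takes values in $[0,1]$, and equals $1$ on $E$.

We now extend $\zeta$ into the domain. Fix $\eta\in C_c^\infty(-1,1)$ with $\eta\ge0$ and $\int\eta=1$. Fix also a smooth cutoff $\chi$ equal to $1$ near $0$ and to $0$ on $[1/2,\infty)$. For $0<x_0\le\min\{1,\ell\}$, let
$$q(x):=\frac{x^3}6\chi(x/x_0),\qquad Z(x,t):=\int\zeta(t-x^4s)\eta(s)\,ds,\qquad\Psi:=qZ.$$
Then $\Psi$ is smooth, $\Psi(\cdot,t)\in D(A)$, and $\Psi_{xxx}(0,t)=\zeta(t)$.

Let $Z_j:=x^j\partial_x^jZ$ for $1\le j\le4$, and $Z_5:=x^4Z_t$. Each $Z_j$ has the same form as $Z$, with $\eta$ replaced by a fixed $\eta_j\in C_c^\infty(-1,1)$ of integral zero. Indeed, $x\partial_x$ replaces $\eta$ by $-4(s\eta)'$, and $x^4\partial_t$ replaces it by $\eta'$. In particular, $|\Psi_x|\le Cx_0x$ with an absolute constant. We fix $x_0$ so that $|\Psi_x|\le\epsilon_0x$.

We have $|q^{(i)}|\le Cx^{3-i}$ for $i\le3$, and $q''''$ vanishes near $0$. The Leibniz rule gives
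$$|\Psi|+|\Psi_t|+|A\Psi|\le Cx|Z|+\frac Cx\sum_{j=1}^5|Z_j|.$$
Since $\hat\eta_j$ is smooth, bounded, and zero at the origin, scaling gives
$$\int_0^\infty|\hat\eta_j(x^4\xi)|^2x^{-3}\,dx\le C|\xi|^{1/2}.$$
Let $\mathcal E_k$ be defined like $\mathcal E$, with $\zeta_k$ in place of $\zeta$. Plancherel's theorem and (19) yield
$$\int_{\mathbb R}\mathcal E_k\,dt\le C\int(1+|\xi|^{1/2})|\hat\zeta_k|^2\,d\xi\le C\theta.$$
The function $\mathcal E_k$ vanishes outside $[k-2,k+2]$. Thus only a bounded number of indices $k$ contribute on any unit interval, and (6) follows. $\blacksquare$

### A.5 Proof of Lemma 4

The first bound follows from (F2). The second follows from $\int G^2=\int\nu\,P_{3/4}G$. Since $|t-a|^{3/4}\le|t-s|^{3/4}+|s-a|^{3/4}$, we have
$$|t-s|^{-3/4}|s-a|^{-3/4}\le|t-a|^{-3/4}\big(|t-s|^{-3/4}+|s-a|^{-3/4}\big).$$
Multiplying by $G(s)\nu(a)$ and integrating gives $P_{3/4}(G^2)\le2\|P_{3/4}G\|_\infty\,G$, which is the third bound. Applying $P_{3/4}$ to it and using (F2) gives the fourth. $\blacksquare$

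### A.6 Proof of Lemma 5

(i) The measure given by (F1) for $E\cap J_k$ has bounded potential, so it has no atoms. Hence some compact subset of the interior of $E\cap J_k$ carries mass at least $\underline c_H(E)/2$. Restrict the measure to this subset, mollify it within $E\cap J_k$, and normalize its mass. This defines $f$ on $J_k$, with $P_{1/2}(f1_{J_k})\le2/\underline c_H(E)$.

(ii) On $J_k$, take $f:=1_E/|E\cap J_k|$. Since $|E\cap J_k|\ge\lfloor H/T\rfloor\tau$, we have $f\le CT/\tau$. Let $\alpha\in\{1/2,7/8\}$ and $t\in\mathbb R$. At most four windows lie within distance $T$ of $t$, and they contribute at most $CT\tau^{-\alpha}$ to $P_\alpha(f1_{J_k})(t)$. The other windows contribute at most
$$CT\sum_{1\le j\le H/T+2}(jT)^{-\alpha}\le C.$$
Thus $P_\alpha(f1_{J_k})\le C(1+T\tau^{-\alpha})$, which gives both bounds. $\blacksquare$

### A.7 Proof of Lemma 6

The upper bound follows by summing a geometric series over the blocks.

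For a unit vector $v\in\mathbb R^n$, let $h_v(s):=v^\top e^{-(\Lambda+\gamma)s}B$. By Lemma 1, this is a nonzero combination of $n$ distinct real exponentials, so it has at most $n-1$ zeros. By compactness,
$$\sum_{i=1}^nh_v(s_i)^2\ge c$$
for all unit $v$ and all $s_1,\dots,s_n\in[0,2nH]$ at mutual distance at least $H$.

The interval $[t,t+2nH]$ contains $n$ blocks at mutual distance at least $H$, and $f$ is a probability density on each of them. Integrating the last inequality against the product of these densities, translated by $-t$, gives $v^\top Q(t)v\ge c$. $\blacksquare$
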